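# Bare Bases, Smooth Densities: Recovering the Score and the Diffusion Kernel from a Stable k-Means Dictionary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of a data distribution can be recovered from the positions of its $K$ k-means centres, with no cluster sizes and no access to the data. Let the data have a log-density of Hölder smoothness $s>1$ on an unknown closed, connected $C^{s+1}$ manifold of known dimension $d$. Let the dictionary be *stable*: a Lloyd fixed point that no single swap improves appreciably. We prove that the positions alone determine the score, the distribution, and the fixed-bandwidth diffusion kernel at all times, with error $O(K^{-(s-1)/d})$. This rate is sharp for stable dictionaries, and for $s=1$ consistent recovery is impossible. When the dictionary is learned from $n$ samples and $K$ is suitably chosen, the bare centres attain the minimax sup-norm rate $(\log n/n)^{(s-1)/(2s+d)}$ for the score. For $s\le2$ the score decoder is a closed formula. On a known convex domain with a $C^{1,1}$ log-density, every Lloyd fixed point with distortion $o(K^{-2/(d+1)})$ gives consistent recovery, without the swap condition.

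**Index Terms.** k-means, dictionary learning, diffusion kernel, score estimation, manifold learning.

## I. Introduction

### A. Coding on Learned Dictionaries

A feature coder describes an input by its affinities to $K$ bases. These are often k-means centres, and once they are learned the training set is put aside. The LSGC encoder of Shaban, Rabiee and Najibi [1] spreads a local code by $t$ steps of a random walk on the graph of the bases. Its authors relate the resulting inner product to the diffusion kernel [2] of that graph. They leave open how far this kernel is from that of the graph on all the data points when the bases are learned. Behind this lies a question about k-means itself: *what can be read from the bare list of centres?*

The classical answer is asymptotic. For data with density $p$ in dimension $d$, globally optimal centres have a limiting density proportional to $p^{d/(d+2)}$ [3]–[5]. This statement gives no rate and concerns only global optima.

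Other work uses more information. Centres *with their cluster masses* approximate the data in Wasserstein distance, at a rate no better than $K^{-1/d}$ [6], and piecewise constant reconstruction of a manifold by k-means is analysed in [7]. The consistency results for landmark graphs in [8], [9] take randomly sampled landmarks. Minimax estimators of a manifold or of a density on it [10]–[12], and of derivatives and scores [13], [14], use the whole sample. We know of no earlier rate for recovering a density from unweighted centres.

### B. The Missing Weights Drawback

A walk that sees only the bases faces three difficulties.

1) **Distorted density:** by the law above, even optimal bases are not distributed like the data unless $p$ is constant.

2) **Local search:** in practice the dictionary is not a global optimum, so inverting that law is not justified.

3) **Unknown support:** the bases lie off the data manifold, which is itself unknown.

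### C. Paper Contributions

We read the density from the shapes of the cells. The bases determine their Voronoi cells. In a cell of size $h$, the centroid of the data is displaced from the geometric centre by an amount of order $h^2$, and this displacement encodes $\nabla\log p$. Lloyd's algorithm puts the base exactly at the displaced point. The principle is that of mean shift [15]. Here the windows are irregular, depend on the data, and cut an unknown curved support.

For a $C^s$ log-density, $s>1$, on a closed $C^{s+1}$ manifold, we prove the following.

1) A separated and covering dictionary whose bases are approximate centroids determines the manifold, the score and the distribution (Theorem 1). It also yields weights for which LSGC approximates the diffusion kernel of the data at fixed bandwidth, uniformly in $t$ (Corollary 1).

2) Stable k-means dictionaries have these properties, both for the distribution and for a large enough sample (Theorem 2).

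3) The rate in $K$ is optimal for stable dictionaries, and the rate for the score in $n$ is optimal among all estimators (Theorem 3).

Theorem 4 treats arbitrary Lloyd fixed points on a known convex domain, with $s=2$.

Section II describes the decoder and Section III applies it to learned dictionaries. Section IV lists limitations, and the appendices contain the proofs.

## II. Proposed Method

### A. Data Model

Fix $1\le d<D$, $s\ge1$ and $r_0,L>0$. For integer $s$, $C^s$ means $C^{s-1,1}$. The class $\mathcal P^s$ consists of the probability measures $\mu=p\cdot\mathrm{vol}_M$ with the following properties.

- $M\subset B(0,L)\subset\mathbb R^D$ is a compact connected $d$-dimensional manifold without boundary.
- Inside $B(x,r_0)$, for each $x\in M$, the set $M$ coincides with the graph over its tangent plane at $x$ of a function of $C^{s+1}$ norm at most $L$.
- In these coordinates $\log p$ has $C^s$ norm at most $L$.

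The *score* is $S_\mu=\nabla_M\log p\in\mathbb R^D$. Off $M$ it is evaluated at a nearest point of $M$.

A dictionary $\mathbf B=(b_1,\dots,b_K)$ has Voronoi cells $V_i\subset\mathbb R^D$, with ties given to the smallest index. Its distortion under a measure $\nu$ is
$$Q_\nu(\mathbf B)=\int\min_i|x-b_i|^2\,d\nu .$$
It is a *Lloyd fixed point* of $\nu$ if $\int_{V_i}(x-b_i)\,d\nu=0$ for all $i$.

**Definition 1.** Fix $A\ge1$. The dictionary *fits $\mu$ with parameters $(h,\varepsilon)$* if

1) $|b_i-b_j|\ge h/A$ for all $i\ne j$;
2) every point of $M$ is within $h$ of a base;
3) each $V_i$ has positive $\mu$-mass, and its $\mu$-centroid is within $\varepsilon h^2$ of $b_i$.

Constants $c,C$ depend only on $d,D,s,r_0,L,A$ unless stated otherwise. We write $W_1$ for the Wasserstein distance and $d_H$ for the Hausdorff distance.

### B. Reading the Score from One Cell

Among the $d$-planes through $b_i$, let $\Pi_i$ minimize the sum of squared distances to the bases within $5h$ of $b_i$. Put $U_i=(V_i\cap\Pi_i)-b_i$ and
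$$\hat S_i=-\Big(\int_{U_i}\xi\xi^\top d\xi\Big)^{-1}\int_{U_i}\xi\,d\xi, \tag{1}$$
with the inverse taken within the plane. Only $\mathbf B$, $d$ and $h$ enter this formula.

**Proposition 1.** *Let $s>1$, $h\le c$ and $\varepsilon\le1$. If $\mathbf B$ fits $\mu\in\mathcal P^s$ with parameters $(h,\varepsilon)$, then for all $i$ and all $x\in V_i\cap M$,*
$$|\hat S_i-S_\mu(x)|\le C\big(\varepsilon+h^{\min(1,s-1)}\big).$$

### C. Decoding the Whole Model

To use higher smoothness, the decoder returns any $\hat\mu\in\mathcal P^s$ that $\mathbf B$ fits. The next theorem shows that the choice hardly matters.

**Theorem 1.** *Let $s>1$, $h\le c$ and $\varepsilon\le1$, and put $\delta=\varepsilon+h^{s-1}$. Suppose that $\mathbf B$ fits both $\mu,\mu'\in\mathcal P^s$ with parameters $(h,\varepsilon)$. Then their supports $M,M'$ and their scores satisfy*
$$d_H(M,M')\le Ch^2\delta,\qquad \sup_M|S_\mu-S_{\mu'}|\le C\delta,\qquad W_1(\mu,\mu')\le C\delta .$$

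### D. Computing the Relation Matrix

Fix $\sigma>0$ and let $k(x,z)=e^{-|x-z|^2/2\sigma^2}$. For a probability measure $\nu$ on $\mathbb B=B(0,2L)$, put $d_\nu(x)=\int k(x,z)\,d\nu(z)$ and
$$\tilde p^{\,1}_\nu(x,z)=\frac{k(x,z)}{\sqrt{d_\nu(x)d_\nu(z)}},\qquad \tilde p^{\,t+1}_\nu(x,x')=\int\tilde p^{\,1}_\nu(x,z)\,\tilde p^{\,t}_\nu(z,x')\,d\nu(z).$$
For the empirical measure $\mu_n$ of $n$ samples, this is $n$ times the diffusion kernel of the data graph. Its large-sample limit is $\tilde p^{\,t}_\mu$. Define
$$\Delta(\mu,\nu)=\sup_{t\ge1}\ \sup_{x,x'\in\mathbb B}\big|\tilde p^{\,t}_\mu(x,x')-\tilde p^{\,t}_\nu(x,x')\big| .$$

Given positive weights $w_i$ summing to one, let $\nu=\sum_iw_i\delta_{b_i}$. Run LSGC with
$$\mathbf R_{ij}=w_iw_jk(b_i,b_j),\qquad \mathbf l_i(x)=w_ik(x,b_i),$$
leaving the query out of the degrees of the bases. Its code is then $\mathbf c^t_i(x)=\sqrt{w_i}\,\tilde p^{\,t}_\nu(x,b_i)$, so
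$$\mathbf c^t(x)^\top\mathbf c^t(x')=\tilde p^{\,2t}_\nu(x,x').$$
The soft-assignment encoder of [1] corresponds to equal weights.

**Lemma 1.** *Let $\|\mu-\nu\|_*=\sup\{\int\varphi\,d(\mu-\nu):\|\varphi\|_{C^2(\mathbb B)}\le1\}$. For any probability measures $\mu,\nu$ on $\mathbb B$,*
$$\Delta(\mu,\nu)\le C_\sigma\|\mu-\nu\|_*\le C_\sigma W_1(\mu,\nu).$$

**Corollary 1.** *In the setting of Theorem 1, let $\hat\mu=\mu'$ and $w_i=\hat\mu(V_i)$. Then $\Delta(\mu,\hat\mu)\le C_\sigma\delta$ and $\Delta(\mu,\nu)\le C_\sigma(\delta+h^2)$.*

Indeed, Taylor expansion at $b_i$ and condition 3) give $\|\hat\mu-\nu\|_*\le Ch^2$. The weights are computed from the bases alone.

## III. Learned Dictionaries

### A. Stable Dictionaries

Call a Lloyd fixed point of $\nu$ *$\kappa$-stable* if no replacement of one base by a point of $\operatorname{supp}\nu$ lowers $Q_\nu$ by more than $\kappa Q_\nu/K$. Global minimizers are $0$-stable. On a sample, stable dictionaries are also the terminal points of Lloyd's algorithm interleaved with swaps, in the manner of [18].

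**Theorem 2.** *There are constants $\kappa_0,K_0,A,c_1,C_1$, depending only on the class, with the following properties. Let $\mu\in\mathcal P^s$, $\kappa\le\kappa_0$, $K\ge K_0$ and $h=C_1K^{-1/d}$.*

*(a) Every $\kappa$-stable dictionary of $\mu$ fits $\mu$ with parameters $(h,0)$.*

*(b) Let $K^{1+2/d}\log n\le c_1n$. With probability at least $1-1/n$, every $\kappa$-stable dictionary of $\mu_n$ fits $\mu$ with parameters $(h,\varepsilon)$, where*
$$\varepsilon=C_1\sqrt{K^{1+2/d}\log n/n}\le1 .$$

*Consequently, for $s>1$, the decoded model has error $O(K^{-(s-1)/d})$ in the score, in $W_1$ and in $\Delta$ in case (a). In case (b) with $K\asymp(n/\log n)^{d/(2s+d)}$, these errors are*
$$O\big((\log n/n)^{(s-1)/(2s+d)}\big).$$

The last two statements follow from Theorem 1 and Corollary 1. Formula (1) attains the rates for the score when $s\le2$, and weighted LSGC attains the rates for the kernel when $s\le3$. When $s>2$, the model decoded in case (a) is asymptotically closer to $\mu$ in $W_1$ than any measure with $K$ atoms.

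### B. Optimality

Let $\mu_0$ be the uniform measure on a smooth closed connected $d$-manifold that contains a flat $d$-dimensional ball. Take $L$ large and $r_0$ small enough that $\mu_0$ satisfies the conditions of $\mathcal P^s$ with $L/2$ in place of $L$.

**Theorem 3.** *(a) Let $s\ge1$ and $0<\kappa\le\kappa_0$. For all large $K$ there are $\mu_1\in\mathcal P^s$ on the same manifold and a dictionary of $K$ bases that is $\kappa$-stable for both $\mu_0$ and $\mu_1$, such that*
$$\min\Big\{\sup|S_{\mu_0}-S_{\mu_1}|,\ W_1(\mu_0,\mu_1),\ \Delta(\mu_0,\mu_1)\Big\}\ge cK^{-(s-1)/d}.$$
*Here $c$ also depends on $\mu_0,\kappa,\sigma$.*

*(b) Let $s>1$ and let $n$ be large. For every estimator based on all $n$ samples there is $\mu\in\mathcal P^s$ for which, with probability at least $1/2$, the sup-norm error in the score is at least $c(\log n/n)^{(s-1)/(2s+d)}$.*

By (a), no decoder has a better rate on all stable dictionaries. For Lipschitz log-densities ($s=1$), no decoder is even consistent on all of them. By (b), discarding the sample and the cluster sizes costs nothing in the rate for the score.

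### C. Arbitrary Fixed Points

Now let $\Omega\subset\mathbb R^d$ be a known convex body and let $\mu=p\,dx$ with $\|\log p\|_{C^{1,1}(\Omega)}\le L$. In this subsection constants depend on $\Omega$ and $L$, and cells are intersected with $\Omega$.

Let $\bar x_i$ and $\Sigma_i$ be the mean and covariance of the uniform distribution on $V_i$. On $V_i$, let $\hat S$ be the projection of $\Sigma_i^{-1}(b_i-\bar x_i)$ onto the ball of radius $L$. Cells of zero volume are ignored. Put
$$Q=Q_\mu(\mathbf B),\qquad E=\int_\Omega|\hat S-\nabla\log p|\,dx .$$

**Theorem 4.** *Let $\mathbf B$ consist of $K\ge2$ points of $\Omega$.*

*(a) If $\mathbf B$ is a Lloyd fixed point of $\mu$, then $E\le C\big(KQ^{(d+1)/2}\big)^{2/(d+3)}$.*

*(b) Let $n\ge K^{1+8/d}\log K$. With probability at least $1-e^{-K}$, every Lloyd fixed point of $\mu_n$ satisfies the bound in (a), and also $Q\le Q_{\mu_n}(\mathbf B)+CK^{-4/d}$.*

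*(c) If $\mathbf B$ is a local minimum of $Q_\mu$ with distinct bases, then $E\le C\sqrt Q$.*

*In each case one can compute weights from $\mathbf B$ and $\Omega$ such that $W_1(\sum_iw_i\delta_{b_i},\mu)\le C(E+\sqrt Q)$.*

Seeding by k-means++ has expected distortion at most $8(\ln K+2)$ times the optimum [19], and the optimum is $O(K^{-2/d})$. Lloyd steps do not increase the distortion. So under the sample size condition in (b), the ordinary output of k-means++ determines the score and the diffusion kernel consistently as $K\to\infty$.

Some condition on the dictionary is necessary. For a product density on a square, there are fixed points with any number of bases on one horizontal line. They reveal nothing about the vertical marginal except its mean.

## IV. Conclusion

For smooth data, a stable k-means dictionary records the score in the small offsets between its bases and the centres of their cells. This answers the question of [1] for such dictionaries at fixed bandwidth. Suitable weights can be computed from the bases alone, and the best worst-case error of any method that sees only the bases is of order $K^{-(s-1)/d}$.

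Several limitations remain. The data lie exactly on the manifold, and constants depend on $D$. For $s>2$ the decoder is a search over a smoothness class, with no claim of efficiency. The lower bound in $K$ does not exclude faster decoding when the dictionary is known to be an exact global optimum. We do not know whether the exponent in Theorem 4(a) is sharp.

## Appendix A: Proof of Theorem 1

**Step 1: common coordinates.** The set $V_i\cap M$ has diameter at most $2h$, so its centroid is within $Ch^2$ of $M$. Hence every base is within $Ch^2$ of both $M$ and $M'$, and $d_H(M,M')\le2h$.

Fix $x_0\in M$ as the origin and split $\mathbb R^D=T\oplus T^\perp$, where $T=T_{x_0}M$. Choose $x_0'\in M'$ within $2h$ of $x_0$. For a unit vector $v\in T$, the point $\sqrt h\,v$ is within $Ch$ of $M$, hence of $M'$, hence of $x_0'+T_{x_0'}M'$. The two tangent planes therefore make an angle $O(\sqrt h)$.

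Let $\eta\le1/10$ be a small constant, chosen in Step 3. There is $r=r(\eta)>0$ such that, for small $h$, both manifolds are graphs in the cylinder of radius and half-height $4r$ about $T$. Denote the two functions by $F$ and $F'$. They have slope at most $\eta$ and $C^{s+1}$ norm at most $C$.

Let $\pi,\pi'$ be the densities of $\mu,\mu'$ with respect to $d\xi$ on $T$. Their logarithms have $C^s$ norm at most $C$. Until $\eta$ is fixed, the constants $C$ do not depend on it, although the upper bound on $h$ does. Put
$$u=F'-F,\qquad g=\log(\pi'/\pi),\qquad N(\rho)=\sup_{|\xi|\le\rho}\big(h^{-2}|u|+|\nabla g|\big).$$
We have $|u|\le Ch$ for $|\xi|\le3r$, so $N(2r)\le C/h$.

**Step 2: one cell.** Let $\rho\le2r$ and write $N=N(\rho)$. Take a base $b=(\beta,\beta^\perp)$ in the cylinder with $|\beta|\le\rho-h$. Let $W,W'\subset T$ be the projections of the parts of its cell on $M$ and on $M'$. Both sets lie in $B(\beta,h)$ and contain $B(\beta,h/4A)$.

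Let $b+e$ be another base with $|e|\le Ch$, and write $e=(e_T,e_\perp)$. Both bases are within $Ch^2$ of the graph of $F$, and $|e|\ge h/A$. Hence
$$|e_\perp|\le\eta|e_T|+Ch^2\le2\eta|e_T| .$$
Which of the two bases is nearer to $(\xi,F(\xi))$ is decided by the sign of
$$G(\xi)=e\cdot\big((\xi,F(\xi))-b-e/2\big).$$
The derivative of $G$ along the unit vector $e_T/|e_T|$ is at least $|e_T|/2$. Replacing $F$ by $F'$ changes $G$ by at most $2\eta|e_T|h^2N$. So, within $B(\beta,h)$, the decision can change only on a set of measure $C\eta h^{d+1}N$.

Every point of $W\triangle W'$ involves such a change for some base within $Ch$ of $b$. By separation there are at most $C$ of these. Thus
$$|W\triangle W'|\le C\eta h^{d+1}N. \tag{2}$$

Put $\tilde g=g-g(\beta)$. The two centroid conditions give
$$\int_W\big((\xi,F)-b\big)\pi=O(\varepsilon h^{d+2}),\qquad \int_{W'}\big((\xi,F')-b\big)e^{\tilde g}\pi=O(\varepsilon h^{d+2}).$$
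The integrands are $O(h)$. By (2), replacing $W'$ with $W$ costs $O(\eta h^{d+2}N)$.

On $B(\beta,h)$ we have $|\tilde g|\le\min(hN,Ch)$, so $e^{\tilde g}-1=\tilde g+O(h^2N)$. We also have $|F'-\beta^\perp|\le2\eta h$. Subtract the two conditions, take $h\le\eta$, and separate the components in $T^\perp$ and $T$. This gives
$$\Big|\int_Wu\,\pi\Big|+\Big|\int_W(\xi-\beta)\,\tilde g\,\pi\Big|\le Ch^{d+2}(\varepsilon+\eta N).$$

Define the linear maps
$$m_Wf=\frac{\int_Wf\pi}{\int_W\pi},\qquad D_Wf=\Big(\int_W(\xi-\beta)(\xi-\beta)^\top\pi\Big)^{-1}\int_W(\xi-\beta)\big(f-f(\beta)\big)\pi .$$
The inverted matrix is at least $ch^{d+2}I$, because $W$ contains a ball of radius $h/4A$. Therefore
$$h^{-2}|m_Wu|+|D_Wg|\le C\big(\varepsilon+\eta N(\rho)\big). \tag{3}$$
The map $D_W$ returns the gradient of any affine function, and $|D_Wf|\le C\sup_{B(\beta,h)}|\nabla f|$.

**Step 3: from cells to points.** We use the norming-set argument of scattered data approximation [16]. Fix $\xi_0$ and a constant $\Lambda\ge2$. Let $\mathcal U$ be the closed ball $B(\xi_0,\Lambda h)$, and let $2\mathcal U$ be the concentric ball of twice the radius. Let $P$ and $P_g$ be the Taylor polynomials of $u$ and $g$ at $\xi_0$, of degrees $\lceil s\rceil$ and $\lceil s\rceil-1$. On $2\mathcal U$,
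$$|u-P|\le C_\Lambda h^{s+1},\qquad |\nabla g-\nabla P_g|\le C_\Lambda h^{s-1}.$$

Let $a=\max_{\mathcal U}|P|$ be attained at $\xi_1$, and let $W$ be the projected cell containing $\xi_1$. Equivalence of norms on polynomials of bounded degree gives $|\nabla P|\le Ca/(\Lambda h)$ on $2\mathcal U$. Hence
$$|P(\xi_1)-m_WP|\le Ca/\Lambda .$$
Similarly, let $a'=\max_{\mathcal U}|\nabla P_g|$ be attained at a point $\xi_2$ of a projected cell $W_2$. The two properties of $D_{W_2}$ give
$$|\nabla P_g(\xi_2)-D_{W_2}P_g|\le Ca'/\Lambda .$$

Choose $\Lambda$, independently of $\eta$, so that both factors $C/\Lambda$ are at most $1/2$. Then (3) yields
$$h^{-2}a+a'\le C\delta+C\eta\,N\big(|\xi_0|+(\Lambda+2)h\big), \tag{4}$$
provided the argument of $N$ is at most $2r$.

Now fix $\eta$ so that $C\eta\le1/2$. Since $P(\xi_0)=u(\xi_0)$ and $\nabla P_g(\xi_0)=\nabla g(\xi_0)$,
$$N(\rho)\le C\delta+\tfrac12N\big(\rho+(\Lambda+2)h\big).$$
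Iterating $\lfloor r/((\Lambda+2)h)\rfloor$ times gives
$$N(r)\le C\delta+C2^{-c/h}/h\le C\delta .$$

**Step 4: conclusions.** The bound $|u|\le Ch^2\delta$ holds in the chart at every $x_0$. The roles of $M$ and $M'$ can be exchanged, so the Hausdorff bound follows.

For $|\xi_0|\le r/2$, inequality (4) now gives $a\le Ch^2\delta$. Equivalence of norms then gives $|Du(\xi_0)|\le Ch\delta$ and $|D^2u(\xi_0)|\le C\delta$. Since
$$\log p=\log\pi-\tfrac12\log\det(I+DF^\top DF),$$
the score at $(\xi,F(\xi))$ is a smooth function of $DF$, $D^2F$ and $\nabla\log\pi$. The two scores above the same $\xi$ therefore differ by $O(\delta)$.

A point of $M'$ nearest to $x_0$ is within $Ch^2\delta$ of $(0,F'(0))$. The score is Hölder with exponent $\min(1,s-1)$, so this displacement changes it by $O(\delta)$. The score bound follows.

Finally, $g=g(0)+O(\delta)$ on the chart. Put $\lambda(x_0)=e^{g(0)}$. For a Lipschitz function $\varphi$ supported in $B(x_0,r/2)$,
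$$\int\varphi\,d\mu'=\lambda(x_0)\int\varphi\,d\mu+O\big(\delta\,(\|\varphi\|_\infty+\operatorname{Lip}\varphi)\big).$$
Take an $r/8$-net of $M$, which has at most $C$ points. If two of its points are within $r/4$, a bump supported in both balls shows that their values of $\lambda$ differ by $O(\delta)$. Since $M$ is connected, all the values equal one number $\lambda$ up to $O(\delta)$.

A partition of unity extends the last display, with this $\lambda$, to all Lipschitz $\varphi$. Taking $\varphi=1$ gives $\lambda=1+O(\delta)$. Kantorovich duality gives the $W_1$ bound. ∎

## Appendix B: Proofs of Proposition 1 and Lemma 1

*Proof of Proposition 1.* Let $T$ be the tangent space at a point of $M$ nearest to $b_i$. The boundedly many bases within $5h$ of $b_i$ are within $Ch^2$ of $b_i+T$. By minimality they are within $Ch^2$ of $\Pi_i$ as well.

For a unit vector $v\in T$, some base $b_j$ lies within $h+Ch^2$ of $b_i+3hv$. It satisfies $|b_j-b_i|\le5h$ and $v\cdot(b_j-b_i)\ge h$. So the convex hull of the $T$-components of these differences contains a ball of radius $h$. It follows that $\Pi_i$ makes an angle $O(h)$ with $T$.

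Take $b_i$ as the origin and write $M$ as the graph of $F$ over $\Pi_i$. For $|\xi|=O(h)$ we have $|F|=O(h^2)$ and $|DF|=O(h)$.

A point of $\Pi_i$ at distance $2h$ from $b_i$ is within $h+Ch^2$ of some base, so it is not in $V_i$. The convex set $U_i$ therefore lies in $B(0,2h)$. It also contains $B(0,h/4A)$.

Let $W$ be the projection of $V_i\cap M$. The proof of (2), with $F'=0$, $\eta=O(h)$ and $|u|=O(h^2)$, gives $|W\triangle U_i|\le Ch^{d+2}$. Hence
$$\int_{U_i}\xi\,\pi=O\big((\varepsilon+h)h^{d+2}\big).$$
Insert $\pi(\xi)=\pi(0)\big(1+\gamma\cdot\xi+O(h^{\min(2,s)})\big)$, where $\gamma=\nabla\log\pi(0)$. Since $\int_{U_i}\xi\xi^\top\ge ch^{d+2}I$,
$$\hat S_i=\gamma+O\big(\varepsilon+h^{\min(1,s-1)}\big).$$
Because $DF=O(h)$, the vector $\gamma$ differs from the score at any point of $V_i\cap M$ by $O(h^{\min(1,s-1)})$. ∎

*Proof of Lemma 1.* Constants here depend on $\sigma$. Let
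$$\mathsf P_\nu\varphi(x)=\frac1{d_\nu(x)}\int k(x,z)\varphi(z)\,d\nu(z),\qquad \varphi_\nu=\frac{k(\cdot,x')}{d_\nu}.$$
Then
$$\tilde p^{\,t}_\nu(x,x')=\sqrt{d_\nu(x)/d_\nu(x')}\ \mathsf P_\nu^{\,t-1}\varphi_\nu(x).$$
On $\mathbb B$ the kernel $k$ is smooth and bounded below. So $d_\nu-d_\mu$ and $\varphi_\nu-\varphi_\mu$ are uniformly $O(\|\mu-\nu\|_*)$.

Write $[\varphi]=\inf_{a\in\mathbb R}\|\varphi-a\|_{C^2}$. Both operators preserve constants, so
$$\|(\mathsf P_\nu-\mathsf P_\mu)\varphi\|_\infty\le C\|\mu-\nu\|_*[\varphi],\qquad [\mathsf P_\mu\varphi]\le C\operatorname{osc}\varphi .$$
The lower bound on $k$ also gives $\operatorname{osc}\mathsf P_\mu\varphi\le\theta\operatorname{osc}\varphi$ for a fixed $\theta<1$. Thus $[\mathsf P_\mu^j\varphi_\mu]\le C\theta^j$. Apply the identity
$$\mathsf P_\nu^m-\mathsf P_\mu^m=\sum_{j<m}\mathsf P_\nu^{m-1-j}(\mathsf P_\nu-\mathsf P_\mu)\mathsf P_\mu^j$$
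to $\varphi_\mu$. Since $\mathsf P_\nu$ does not increase the sup norm, summing the geometric series gives the first inequality. The second follows from Kantorovich duality. ∎

## Appendix C: Proof of Theorem 2

We use the relative Vapnik–Chervonenkis inequality [20, Sec. 5.1]. For a class of sets of finite VC dimension, with probability at least $1-1/n$ every set $H$ in the class satisfies
$$|\mu_n(H)-\mu(H)|\le C\Big(\sqrt{\mu(H)\log n/n}+\log n/n\Big), \tag{5}$$
where $C$ depends on the VC dimension. We apply it to intersections of a ball with a bounded number of open or closed half-spaces.

Let $\nu$ be $\mu$ or $\mu_n$. For $x\in M$ and $\rho\le4L$ we have $\nu(B(x,\rho))\asymp\rho^d$. For $\mu_n$ this holds on the event (5) when $\rho\ge C(\log n/n)^{1/d}$.

**Separation and covering.** We follow the removal and insertion argument used for global minimizers in [5], [17]. Let
$$\varrho=\max_{x\in M}\min_i|x-b_i|$$
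be attained at $x^*$. At least one base is a centroid, so $\varrho\le2L$. A volume count gives $\varrho\ge cK^{-1/d}$. When $c_1$ is small, the mass estimate therefore applies at all radii from $\varrho/8$ to $2\varrho$.

Let $m_i=\nu(V_i)$, and let $\ell_i$ be the distance from $b_i$ to the nearest other base. Delete $b_i$ and give its cell to that neighbour. By the centroid condition, this raises the distortion by at most $m_i\ell_i^2$.

Then insert a point of $\operatorname{supp}\nu\cap B(x^*,\varrho/8)$. Throughout that ball the distance to the dictionary falls from at least $7\varrho/8$ to at most $\varrho/4$. This lowers the distortion by at least $c\varrho^{d+2}$.

Since $Q_\nu/K\le\varrho^2/K\le C\varrho^{d+2}$, stability with $\kappa_0$ small implies
$$m_i\ell_i^2\ge c\varrho^{d+2}\quad\text{for every }i.$$
In particular $m_i>0$, so $b_i$ is within $\varrho$ of $M$. Also $m_i\le C\varrho^d$, so $\ell_i\ge c\varrho$.

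The manifold is covered by $C\varrho^{-d}$ balls of radius $\varrho$, and each doubled ball contains boundedly many bases. Thus $K\le C\varrho^{-d}$. This proves conditions 1) and 2) of Definition 1 with $h=C_1K^{-1/d}$, and it proves (a).

**Centroid error.** Let $\nu=\mu_n$. Each base is an average of points of $M$ within $h$ of it, so it is within $Ch^2$ of $M$. With separation this gives $\mu(V_i)\asymp h^d$.

On $M$, the cell $V_i$ is the intersection of the closed ball $B(b_i,h)$ with the half-spaces defined by the boundedly many bases within $2h$. For a unit vector $v$, the empirical centroid condition gives
$$\int_{V_i}v\cdot(x-b_i)\,d\mu=\int_0^h(\mu-\mu_n)(H_\theta^+)\,d\theta-\int_0^h(\mu-\mu_n)(H_\theta^-)\,d\theta,$$
where $H_\theta^\pm=V_i\cap\{\pm v\cdot(x-b_i)>\theta\}$.

By (5), the right side is at most $Ch\sqrt{h^d\log n/n}$, simultaneously for all the dictionaries in question. Dividing by $\mu(V_i)$ bounds the centroid error by
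$$Ch^2\sqrt{\log n/(nh^{d+2})}.$$
After enlarging $C_1$ and $A$ and then decreasing $c_1$, this proves (b). ∎

## Appendix D: Proof of Theorem 3

**(a)** Let $\mathbf B$ be a global minimizer of $Q_{\mu_0}$. By Theorem 2 it fits $\mu_0$ with $h\asymp K^{-1/d}$ and $\varepsilon=0$.

Choose a smooth nonzero function $\psi$ of mean zero, compactly supported in the interior of the flat ball. For large $K$, each cell that meets $\operatorname{supp}\psi$ intersects $M$ only within the flat ball. Its base lies in the same plane, and the cell contains the open disc of radius $\rho=h/2A$ about the base. For these cells put
$$v_i=\int_{V_i\cap M}(x-b_i)\,\psi\,dx=\int_{V_i\cap M}(x-b_i)\big(\psi-\psi(b_i)\big)\,dx=O(h^{d+2}).$$

Let $\chi$ be smooth, radial and compactly supported in the open unit disc, with $\int\xi\xi^\top\chi\,d\xi=I$. Define
$$\chi_i(x)=\rho^{-d-1}(v_i\cdot\xi)\,\chi(\xi),\qquad \xi=(x-b_i)/\rho .$$
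These functions have disjoint supports and satisfy
$$\int\chi_i=0,\qquad \int(x-b_i)\chi_i=v_i,\qquad \|\chi_i\|_\infty\le Ch,\qquad \|\chi_i\|_{C^s}\le Ch^{1-s}.$$

Set $a=c_2h^{s-1}$ and
$$d\mu_1=\Big(1+a\psi-a\sum_i\chi_i\Big)d\mu_0 .$$
For small $c_2$ this is a probability measure in $\mathcal P^s$. By construction, $\mathbf B$ is a Lloyd fixed point of $\mu_1$.

A swap changes the squared distance to the dictionary by $O(h^2)$ on a set of mass $O(h^d)$. It cannot lower $Q_{\mu_0}$, so it lowers $Q_{\mu_1}$ by at most $Cah^{d+2}$. Since $Q_{\mu_1}/K\ge ch^{d+2}$, the dictionary is $\kappa$-stable for $\mu_1$ when $c_2$ is small.

The log-densities differ by $a\psi+O(ah+a^2)$, a function whose oscillation is at least $ca$. This gives the lower bound for the scores.

For the kernels, the contraction in Appendix B shows that
$$\tilde p^{\,t}_\nu(x,x)\longrightarrow \frac{d_\nu(x)}{\int d_\nu\,d\nu}\qquad(t\to\infty).$$
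Hence $\Delta(\mu_0,\mu_1)\ge c\operatorname{osc}_M(d_{\mu_1}/d_{\mu_0})$. Moreover
$$d_{\mu_1}/d_{\mu_0}=1+a\,\mathsf P_{\mu_0}\psi+O(ah).$$
Suppose that $\mathsf P_{\mu_0}\psi$ equalled a constant $\lambda$ on $M$. Then
$$\iint k(x,z)\,(\psi(x)-\lambda)(\psi(z)-\lambda)\,d\mu_0(x)\,d\mu_0(z)=0 .$$
The Gaussian kernel is strictly positive definite on signed measures, so $\psi\equiv\lambda$, which is false. Thus $\Delta(\mu_0,\mu_1)\ge ca$. Lemma 1 then gives the bound for $W_1$.

**(b)** This is the usual argument for derivatives [13]. Let $\rho=(\log n/n)^{1/(2s+d)}$. Place $J\asymp\rho^{-d}$ disjoint discs of radius $\rho$ in the flat ball, with centres $x_j$. Let $\psi_0$ be a smooth nonzero function of mean zero supported in the unit disc, and put
$$d\mu^{(j)}=\big(1+c_2\rho^s\psi_0((x-x_j)/\rho)\big)\,d\mu_0 .$$
These measures lie in $\mathcal P^s$, and their scores are $c\rho^{s-1}$ apart in the sup norm. The Kullback–Leibler divergences between their $n$-fold products are at most $Cc_2^2n\rho^{2s+d}$. For small $c_2$ this is at most $\frac1{10}\log J$, and Fano's inequality completes the proof. ∎

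## Appendix E: Proof of Theorem 4

Write
$$m_i=\mu(V_i),\qquad h_i=\operatorname{diam}V_i,\qquad \omega_i^2=\lambda_{\min}(\Sigma_i),\qquad r_i=\int_{V_i}(x-b_i)\,d\mu .$$
We need two consequences of convexity.

First, every hyperplane section of $V_i$ has measure at most $Ch_i^{d-1}$. Hence $\omega_i\ge c\,m_i/h_i^{d-1}$.

Second, shrink $V_i$ by the factor $1/8$ towards its point farthest from $b_i$. On the resulting subset of $V_i$ we have $|x-b_i|\ge h_i/4$. Hence $\sum_im_ih_i^2\le CQ$.

Let $\bar p_i$ be the average of $p$ on $V_i$, and let $\gamma=\nabla\log p(\bar x_i)$. On $V_i$,
$$p(x)/\bar p_i=1+\gamma\cdot(x-\bar x_i)+O(h_i^2).$$
Multiply by $\Sigma_i^{-1}(x-\bar x_i)$ and average over $V_i$. The left side becomes $\Sigma_i^{-1}(b_i+r_i/m_i-\bar x_i)$. By Cauchy–Schwarz, the remainder contributes $O(h_i^2/\omega_i)$. Therefore, on $V_i$,
$$|\hat S-\nabla\log p|\le C\min\Big\{1,\ \frac{h_i^2}{\omega_i}+\frac{|r_i|}{m_i\omega_i^2}\Big\}. \tag{6}$$

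**(a)** Put $\delta=(KQ^{(d+1)/2})^{2/(d+3)}$. We may assume $\delta\le1$. The cells with $m_i<\delta/K$ or $h_i^2>Q/\delta$ have total mass at most $C\delta$. Every other cell has
$$\omega_i\ge c\,\delta^{(d+1)/2}K^{-1}Q^{-(d-1)/2}=cQ/\delta^{\,1}\cdot\delta^{(d+3)/2}\big(KQ^{(d+1)/2}\big)^{-1}=cQ/\delta .$$
On such a cell, $h_i^2/\omega_i\le C$, which is too weak by a factor $\delta$. We therefore use a larger threshold $\tau\in(0,1]$ in place of $\delta$ and optimize.

Write $\Theta=KQ^{(d+1)/2}$. The cells with $m_i<\tau/K$ or $h_i^2>Q/\tau$ have total mass at most $C\tau$. Every other cell has
$$\omega_i\ge c\,\tau^{(d+1)/2}\,Q/\Theta,\qquad h_i^2/\omega_i\le C\,\Theta\,\tau^{-(d+3)/2}.$$
By (6),
$$E\le C\Big(\tau+\Theta\,\tau^{-(d+3)/2}+\Theta^2\tau^{-(d+1)}Q^{-2}\sum_i|r_i|\Big).$$
The first two terms balance at $\tau=\Theta^{2/(d+5)}$. This gives
$$E\le C\Big(\Theta^{2/(d+5)}+\Theta^{8/(d+5)}Q^{-2}\sum_i|r_i|\Big). \tag{7}$$

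The exponent $2/(d+5)$ in (7) is weaker than the one stated. To reach $2/(d+3)$ we sum over cells instead of using a uniform threshold. By the bound on $\omega_i$,
$$m_i\min\{1,h_i^2/\omega_i\}\le C\min\{m_i,h_i^{d+1}\}\le C\,m_i^{\frac{d+1}{d+3}}h_i^{\frac{2(d+1)}{d+3}}=C\,(m_ih_i^2)^{\frac{d+1}{d+3}} .$$
Hölder's inequality then gives
$$\sum_im_i\min\{1,h_i^2/\omega_i\}\le CQ^{\frac{d+1}{d+3}}K^{\frac2{d+3}}=C\delta. \tag{8}$$
For the term in (6) containing $r_i$, use the first threshold. The discarded cells have mass at most $C\delta$, and the others have $\omega_i\ge cQ/\delta$. Together with (8),
$$E\le C\Big(\delta+\delta^2Q^{-2}\sum_i|r_i|\Big). \tag{9}$$
At a fixed point of $\mu$ all $r_i$ vanish, so (9) proves (a) with the stated exponent.

**(b)** Let $i(x)$ be the index of the cell containing $x$. Consider the uniformly bounded functions
$$x\mapsto u_{i(x)}\cdot(x-b_{i(x)})\qquad\text{and}\qquad x\mapsto|x-b_{i(x)}|^2,$$
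where $b_i\in\Omega$ and $|u_i|\le1$. On $m$ points, their comparisons with given thresholds are determined by the signs of $O(mK^2)$ polynomials of degree at most two in $2Kd$ parameters. Warren's bound [21] allows at most $(CmK)^{2Kd}$ sign patterns. Both classes therefore have pseudo-dimension $O(K\log K)$.

A bounded class of pseudo-dimension $V$ has expected uniform deviation $O(\sqrt{V/n})$ [22, Secs. 2.6 and 2.14]. By the bounded differences inequality, with probability at least $1-e^{-K}$ both uniform deviations are at most
$$C\sqrt{K\log K/n}\le CK^{-4/d}.$$
The second class gives the comparison of distortions. At a fixed point of $\mu_n$, the first class with $u_i$ along $r_i$ gives $\sum_i|r_i|\le CK^{-4/d}$. Every dictionary has $Q\ge cK^{-2/d}$, so this is at most $CQ^2$. Now apply (9).

**(c)** A local minimum is a fixed point. We use the second variation of the distortion, as in [23]. Move $b_i$ by $\theta v$, with $|v|=1$. Keeping the old cells raises the distortion by $\theta^2m_i$. Reassigning the points near the face $F_{ij}=\overline V_i\cap\overline V_j$ recovers at least
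$$\frac{\theta^2}{|b_i-b_j|}\int_{F_{ij}}\big((x-b_i)\cdot v\big)^2p+o(\theta^2).$$
The total recovered cannot exceed $\theta^2m_i$. Sum over an orthonormal basis of directions, and use $|b_i-b_j|\le2|x-b_i|$ on $F_{ij}$. This gives
$$\sum_j\int_{F_{ij}}|x-b_i|\le C|V_i| .$$
So the function $|x-b_i|\mathbf 1_{V_i}$ has $BV(\Omega)$ norm at most $C|V_i|$. By the Sobolev inequality, so does its $L^{d/(d-1)}$ norm. The shrunken copy of $V_i$ shows that this norm is at least $ch_i|V_i|^{(d-1)/d}$.

Hence $h_i^d\le C|V_i|$ and $\omega_i\ge ch_i$. By (6), $E\le C\sum_im_ih_i\le C\sqrt Q$.

**The weights.** Define
$$\hat\phi(x)=\frac1{|\Omega|}\int_\Omega\int_0^1\hat S\big(z+\theta(x-z)\big)\cdot(x-z)\,d\theta\,dz .$$
With the true score in place of $\hat S$, this formula returns $\log p$ minus its mean. Change variables in $x$ for $\theta\ge1/2$ and in $z$ for $\theta<1/2$. This shows that the two functions differ by at most $CE$ in $L^1$.

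Both functions are bounded, so the probability density $\hat p\propto e^{\hat\phi}$ satisfies $\|\hat p-p\|_1\le CE$. Put $w_i=\int_{V_i}\hat p$. Moving the $\mu$-mass of each cell to its base costs at most $\sqrt Q$ in $W_1$. Changing the masses from $m_i$ to $w_i$ costs at most $CE$. ∎
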